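# One quantifier is enough for a problem of induction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Statistical learning theory licenses enumerative induction over hypothesis sets of finite Vapnik-Chervonenkis (VC) dimension. Zhao showed that recognizing this condition from an arithmetical definition is at least as hard as the second Turing jump. This paper determines the difficulty exactly. For formulas with one instance variable, one parameter and at most $k\ge1$ quantifiers, the problem is $\Sigma_{k+1}$-complete. With no quantifiers it is trivial. Behind this lies a stronger result: up to renaming and padding, $k$ quantifiers define exactly the hypothesis sets computable from $\emptyset^{(k-1)}$. In particular, one fixed polynomial inequality under a single quantifier reproduces every computable hypothesis set. It follows that the existence of any learning rate for such a formula is a $\Pi^1_1$-complete question.

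An account of when induction is reliable is most useful if we can tell when its conditions are met. Harman and Kulkarni (2012) offer finite VC dimension as such a condition. Zhao (2018) objects that no algorithm recognizes it, even in the limit. The main theorem of that paper says that the set of arithmetical formulas of finite VC dimension computes $\emptyset^{(2)}$.

There is a natural reply. The formulas in Zhao's proof describe the running of arbitrary programs, and they are long when written out with addition and multiplication. Quantifier-free formulas, by contrast, always have finite VC dimension. One might hope that formulas with very few quantifiers still define a manageable range of hypothesis sets.

I show that this hope fails at the first quantifier. Section 1 fixes the setting and reviews earlier work. Section 2 states the results and explains the construction. Section 3 draws the consequences for induction. The proofs are in Appendix A.

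## 1 Learning theory and definable hypothesis sets

A relation $R\subseteq\mathbb N^2$ determines a hypothesis set $\mathcal H_R$, whose members are the sets $\{i:R(i,j)\}$ for $j\in\mathbb N$. I identify sets with their characteristic functions. A finite set is *shattered* if each of its subsets is its intersection with some hypothesis. The *VC dimension* is the supremum of the sizes of the shattered sets.

Formulas are written in the language $\{0,1,+,\times,<\}$ and interpreted in $\mathbb N$. In $\varphi(x;y)$, both $x$ and $y$ are single variables, and each quantifier binds a single variable. The formula is *NIP* if its hypothesis set has finite VC dimension. By compactness, this agrees with the model-theoretic definition (Laskowski, 1992; Simon, 2015).

Much is known when hypothesis sets are presented by programs. Calvert (2015) proves that finite VC dimension is $\Sigma_3$-complete for effective classes of closed subsets of Cantor space. Caro (2021) proves undecidability for computable classes. Sterkenburg (2022) shows that the problem is $\Sigma_2$ for every computable family of classes and $\Sigma_2$-complete for some, and points to earlier work of Wehner reported by Schaefer (1999).

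To turn these into results about short formulas, one needs a representation theorem. The most economical published one that I know is due to Matiyasevich and Robinson (1974), who define every computably enumerable (c.e.) set with three quantifiers. This gives $\Sigma_2$-hardness for three-quantifier formulas. Leaving their two outer variables free produces one-quantifier relations whose emptiness is undecidable. Both variables are then spent on coding a computation, however, and their theorem does not let us prescribe the resulting hypothesis set.

## 2 Finiteness of VC dimension is uncomputable with one quantifier

For a polynomial $F(e,x,y,z_1,\dots,z_k)$ with integer coefficients and a number $e$, write $\varphi^F_e(x;y)$ for the formula

$$\forall z_1\,\exists z_2\,\forall z_3\cdots\ \big[F(e,x,y,z_1,\dots,z_k)>0\big],$$

with $k$ alternating quantifiers. The inequality becomes an atomic formula once its negative terms are moved to the right.

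A *copy* of $R\subseteq\mathbb N^2$ is a relation $\{(f(i),g(j)):R(i,j)\}$, where $f$ and $g$ are strictly increasing. Passing to a copy renames the points, adds points at which every hypothesis is 0, and possibly adds the empty hypothesis. If $\emptyset\in\mathcal H_R$, the VC dimension is unchanged.

**Theorem 1.** *Let $k\ge1$.*

*(a) A formula with at most $k$ quantifiers defines a relation computable from $\emptyset^{(k-1)}$, uniformly in the formula.*

*(b) There is a polynomial $U_k(e,x,y,z_1,\dots,z_k)$ with the following property. From any program that computes a relation $R\subseteq\mathbb N^2$ with oracle $\emptyset^{(k-1)}$, one can compute an $e$ such that $\varphi^{U_k}_e$ defines a copy of $R$. The maps $f$ and $g$ are computable from $\emptyset^{(k-1)}$.*

The central case is $k=1$. Every computable hypothesis set, computably renamed, is defined by

$$\forall z\ \big[U_1(e,x,y,z)>0\big]$$

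for some $e$. The renaming cannot be dropped, since by (a) and diagonalization some computable relation has no one-quantifier definition.

The next theorem is the sharp form of Zhao's.

**Theorem 2.**

*(a) Every quantifier-free formula is NIP.*

*(b) For every $k\ge1$, the set of NIP formulas $\varphi(x;y)$ with at most $k$ quantifiers is $\Sigma_{k+1}$-complete. Moreover, there is a single polynomial $V_k(e,x,y,z_1,\dots,z_k)$ for which $\{e:\varphi^{V_k}_e\text{ is NIP}\}$ is $\Sigma_{k+1}$-complete.*

*(c) The set of all NIP formulas is many-one equivalent to true arithmetic, and so has the degree of $\emptyset^{(\omega)}$.*

Part (a) is classical and part (c) is routine. The content is in (b): Zhao's bound $\emptyset^{(2)}$ is reached with one quantifier, and each further quantifier costs exactly one jump.

Theorem 1 also applies to guarantees other than finite VC dimension. An *infinite Littlestone tree* is an infinite complete binary tree with a point at each node, whose two outgoing edges give that point the labels 0 and 1, such that every finite path agrees with some hypothesis. An *infinite VCL tree* is defined in the same way, except that a node at depth $i$ carries $i+1$ points and has one child for each labeling of them.

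Bousquet et al. (2021) show that these trees govern learning from realizable data when constants may depend on the distribution. For a class with at least three hypotheses, an exponential rate is achievable exactly when there is no infinite Littlestone tree. Some rate tending to zero is achievable exactly when there is no infinite VCL tree.

**Corollary 3.** *Let $\mathcal H_e$ be the hypothesis set of $\varphi^{U_1}_e$.*

*(a) The set of $e$ such that $\mathcal H_e$ has no infinite VCL tree is $\Pi^1_1$-complete. The same holds for Littlestone trees.*

*(b) Some $\mathcal H_e$ has VC dimension 1 but no computable agnostic PAC learner, even if the learner may output arbitrary computable hypotheses.*

The construction has two parts. The first packs a solution of a Diophantine equation into one integer, whose correctness can be checked with one quantifier. From Matiyasevich and Robinson (1974) I take the sparse placement of digits, the use of interval tests, and the merging of these tests by multiplication (see also Sun, 2021). Their code needs a second variable for the base, whereas here the base is recovered from a root of the code. The root is then eliminated by multiplying conjugates, as in Matiyasevich and Robinson (1975).

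The second part chooses exactly one code for each point and each hypothesis. The residues of a later code modulo the earlier ones record the relation between them, and the recursion theorem makes the equation accept these codes and no others. Letting later elements carry information about earlier ones is familiar from polynomial-time copies of computable structures (Grigorieff, 1990; Cenzer and Remmel, 1991).

One dependence should be made explicit. The case $k=1$ of Theorem 1(b), and hence Corollary 3, uses the single-fold representation theorem from the recent preprint OpenAI (2026). The rest, including all of Theorem 2, uses only classical results.

## 3 Conclusion

Restricting the number of quantifiers does not answer Zhao's objection unless the number allowed is zero. With one quantifier, a fixed polynomial already displays the combinatorics of every computable hypothesis set. Nor does it help to ask for a weaker guarantee than the VC theorem gives. Whether there is any learning rate at all is a question beyond the entire arithmetical hierarchy. And even when the VC dimension is known to be 1, there may be no algorithm that does the learning.

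The quantifier count treats order as primitive. Without it, one additional quantifier suffices, because $F>0$ is equivalent to $\forall v\,(F+v\ne0)$. Since negation preserves VC dimension, NIP is thus $\Sigma_2$-hard already for the two-unknown equations $\exists z\,\exists v\,[V_1(e,x,y,z)+v=0]$. I do not know whether one quantifier suffices in the language without order.

## Appendix A

I use the recursion theorem with parameters, the limit lemma and Post's theorem, with notation from Soare (1987). I also use the following two results.

**Fact A** (Davis, Putnam, Robinson and Matiyasevich; see Matiyasevich, 1970). For every c.e. set $S\subseteq\mathbb N^m$ there is an integer polynomial $Q(a,v)$ such that $a\in S$ if and only if $Q(a,v)=0$ for some tuple $v$ of natural numbers.

**Fact B** (OpenAI, 2026; see also arXiv:2612.50358, Corollary 8). The polynomial in Fact A can be chosen so that each $a\in S$ has exactly one such tuple $v$.

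For a tuple $a$ of natural numbers, $|a|$ is the sum of its entries. For a real number $\xi$, $\|\xi\|$ is its distance to the nearest integer.

Call $S\subseteq\mathbb N^m$ *testable* if there are polynomials $F\in\mathbb Z[a,z]$ and $B\in\mathbb N[a]$ such that, for every $a\in\mathbb N^m$:

- $F(a,z)\ne0$ for all $z\in\mathbb Z$;
- if $z\in\mathbb Z$ and $F(a,z)<0$, then $0\le z<B(a)$;
- $S(a)$ holds if and only if $F(a,z)>0$ for all $z\in\mathbb N$.

Testability is preserved by adding dummy variables and by fixing the value of a variable.

**Lemma 1.**

*(i) A conjunction of testable relations is testable.*

*(ii) The relation $x\nmid y+1$ is testable.*

*(iii) Let $N\ge1$ be odd and $A_1,A_2\in\mathbb Q[a,t,t^{-1}]$. The following relation in $(a,w)$ is testable: no integer lies strictly between $A_1(a,t)$ and $A_2(a,t)$, where $t=(4w+2)^{1/N}$.*

*Proof.* (i) Take $F_1(a,z)F_2(a,z-B_1(a))$ with bound $B_1+B_2$. The two factors are negative on disjoint sets of integers.

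(ii) Take $F=2(xz-y-1)^2-1$ and $B=y+2$.

(iii) Since $1\le t\le4w+2$, some $S\in\mathbb N[a,w]$ always exceeds $|A_1|$ and $|A_2|$. Multiply $(z-S-A_1)(z-S-A_2)$ by a positive integer and a power of $t$ to obtain $G\in\mathbb Z[a,w,t,z]$. Then $G<0$ exactly when $z-S$ lies strictly between $A_1$ and $A_2$, and in that case $0<z<2S$.

The product

$$G^*=\prod_{\zeta^N=1}G(a,w,\zeta t,z)$$

is an integer polynomial in $a,w,z,t^N$. Substituting $t^N=4w+2$ makes it an integer polynomial in $a,w,z$.

Fix $a\in\mathbb N^m$, $w\in\mathbb N$ and $z\in\mathbb Z$. By Eisenstein's criterion at 2, $X^N-(4w+2)$ is irreducible, so either all factors of $G^*$ vanish or none does. As $N$ is odd, the factors with $\zeta\ne1$ come in complex conjugate pairs. Hence $G^*$ has the same sign as $G$. Take $F=2G^*+1$ and $B=2S$. ∎

**Lemma 2.** *For all $n,d\ge1$ there are positive integers $\ell_1<\dots<\ell_n=N$ and a positive multiple $D$ of 4 with the following property. Consider any finite system*

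$$P_j(a,u_1,\dots,u_n)+\lambda_jc\ge0, \tag{1}$$

*where $\lambda_j\in\mathbb Z$ and each $P_j$ is an integer polynomial of total degree at most $d$. There are a testable relation $C(a,w)$ and a positive integer $M$ such that, for all $a\in\mathbb N^m$ and $w\in\mathbb N$:*

*(i) If $C(a,w)$ holds, then some positive multiple $c$ of $D$ and some $u\in\mathbb Z^n$ satisfy (1) and*

$$4w+2=c^N+\sum_{i=1}^nu_ic^{N-\ell_i}. \tag{2}$$

*(ii) If a multiple $c$ of $D$ and $u\in\mathbb Z^n$ satisfy (1) and (2), with $c\ge M(1+|a|)$ and $u_i^2\le c$ for all $i$, then $C(a,w)$ holds.*

*Proof.* **Choice of constants.** Put

$$K=2d+3,\qquad L=(2d)^{n+1}+1,\qquad \ell_i=K\big(L+(2d)^i\big).$$

The $\ell_i$ are odd multiples of $K$. Since $d(2d)^n<L$, we have

$$(d+1)\ell_1\ge dN+K,\qquad 2\ell_1\ge N+K. \tag{3}$$

Let $\alpha,\beta$ range over the tuples in $\mathbb N^n$ of sum at most $d$. The numbers $\alpha\cdot\ell$ are distinct. Indeed, the remainder of $(\alpha\cdot\ell)/K$ modulo $L$ is $\sum_i\alpha_i(2d)^i$, whose digits in base $2d$ give $\alpha$.

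Put $s_\alpha=\alpha\cdot\ell-d-1$. Let $\gamma_{\alpha\beta}\in\mathbb Q$ be the coefficient of $X^\beta$ in the binomial series for $(1+X_1+\dots+X_n)^{s_\alpha/N}$. Since $K$ divides $N$ but not $s_\alpha$, the exponent is not an integer, so $\gamma_{\alpha\alpha}\ne0$. Let $D$ be a positive common multiple of 4, the $\ell_i$, and the denominators of all the ratios $\gamma_{\alpha\beta}/\gamma_{\alpha\alpha}$. These choices depend only on $n$ and $d$.

**The tests.** Write $P_j=\sum_\alpha p_{j\alpha}(a)u^\alpha$ and define

$$T_j(a,t)=\sum_\alpha p_{j\alpha}(a)\frac{t^{s_\alpha}}{\gamma_{\alpha\alpha}}+\lambda_jt^{-d}.$$

With $t=(4w+2)^{1/N}$, let $C(a,w)$ be the conjunction of the following conditions.

- (T0) $t\ge M_0(1+|a|)$.
- (T1) $\|t/D\|\le t^{2-\ell_1}$.
- (T2) $\|(N/\ell_i)t^{\ell_i}\|\le t^{1+\ell_i-\ell_{i+1}}$ for $1\le i<n$.
- (T3) For each $j$, no integer lies strictly between $T_j+\frac12t^{-d-1}$ and $T_j+\frac12$.

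Here $M_0\ge2$ is a sufficiently large integer, and we set $M=2M_0$. All implied constants below depend only on $n$, $d$ and the system (1). In particular they do not depend on $M_0$, which is chosen last.

Condition (T0) says that no integer lies strictly between 0 and $M_0(1+|a|)/t$. Under (T0), the right sides of (T1) and (T2) are less than $\frac12$. For $0<\varepsilon<\frac12$, the inequality $\|\xi\|\le\varepsilon$ says that no integer lies strictly between $\xi+\varepsilon$ and $\xi+1-\varepsilon$. So $C$ is testable by Lemma 1.

**What (T3) checks.** Suppose that (2) holds, that $c$ is a large multiple of $D$, and that the entries of $a$ and $u$ are $O(c)$. I claim that (T3) is equivalent to (1).

We have $t^N=c^N(1+\eta)$, where $\eta=\sum_iu_ic^{-\ell_i}=O(c^{1-\ell_1})$. Taylor's formula gives

$$\frac{t^{s_\alpha}}{\gamma_{\alpha\alpha}}=\sum_\beta\frac{\gamma_{\alpha\beta}}{\gamma_{\alpha\alpha}}\,u^\beta c^{(\alpha-\beta)\cdot\ell-d-1}+O\big(c^{s_\alpha+(d+1)(1-\ell_1)}\big).$$

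By (3), the remainder is $O(c^{-K})$. The terms with $\beta\cdot\ell>\alpha\cdot\ell$ are also $O(c^{-K})$. In a term with $\beta\cdot\ell<\alpha\cdot\ell$, the exponent of $c$ is at least $K-d-1\ge1$, so the term is an integer by the choice of $D$. Only $\beta=\alpha$ remains. Thus

$$t^{s_\alpha}/\gamma_{\alpha\alpha}\in\mathbb Z+u^\alpha c^{-d-1}+O(c^{-K}).$$

Also $t^{-d}=c^{-d}+O(c^{-K})$ and $t^{-d-1}=c^{-d-1}+O(c^{-K})$.

Put $Y_j=P_j(a,u)+\lambda_jc$. Both $Y_j$ and the $p_{j\alpha}(a)$ are integers of size $O(c^d)$. Hence, for some integer $I_j$,

$$T_j+\tfrac12t^{-d-1}=I_j+c^{-d-1}\big(Y_j+\tfrac12+O(c^{-2})\big),\qquad T_j+\tfrac12=I_j+\tfrac12+O(c^{-1}).$$

The first number is $I_j+O(c^{-1})$. For large $c$, the only integer that can lie strictly between the two is $I_j$, and it does so exactly when $Y_j\le-1$. This proves the claim.

We need one more estimate. Whenever $c$ is a large multiple of $D$ and $t^N=c^N(1+\eta)$ with $\eta=O(c^{1-\ell_1})$, we have

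$$(N/\ell_i)t^{\ell_i}=(N/\ell_i)c^{\ell_i}+c^{\ell_i}\eta+O(c^{\ell_i+2-2\ell_1}).$$

The first term on the right is an integer. So (3) gives

$$(N/\ell_i)t^{\ell_i}\in\mathbb Z+c^{\ell_i}\eta+O(c^{\ell_i-\ell_{i+1}})\qquad(i<n). \tag{4}$$

**Proof of (i).** Let $c$ be the multiple of $D$ nearest to $t$. By (T0) and (T1), $c$ is large, $|a|=O(c)$, and $\eta=(t/c)^N-1$ is $O(c^{1-\ell_1})$. Let $b_i$ be an integer nearest to $c^{\ell_i}\eta$. By (T2) and (4),

$$c^{\ell_i}\eta-b_i=O(c^{1+\ell_i-\ell_{i+1}})\qquad(i<n).$$

Moreover $b_n=c^N\eta$ exactly, since $t^N-c^N$ is an integer. Put

$$u_1=b_1,\qquad u_{i+1}=b_{i+1}-c^{\ell_{i+1}-\ell_i}b_i.$$

The estimates just given show that every $u_i$ is $O(c)$. The sum $\sum_iu_ic^{-\ell_i}$ telescopes to $b_nc^{-N}=\eta$, which is (2). The claim and (T3) now give (1).

**Proof of (ii).** Here $\eta=\sum_iu_ic^{-\ell_i}=O(c^{1/2-\ell_1})$, so $t-c=O(c^{3/2-\ell_1})$. This gives (T0) and (T1) when $M_0$ is large. For $i<n$ we have $\|c^{\ell_i}\eta\|=O(c^{1/2+\ell_i-\ell_{i+1}})$, which together with (4) gives (T2). The claim and (1) give (T3). ∎

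The next lemma removes the freedom in the choice of $c$. Each solution receives one code, lying in a residue class that the solution specifies.

**Lemma 3.** *For every integer polynomial $Q(a,q,r,v)$, where $a$ and $v$ are tuples, there is a polynomial $J(a,q,r,v)$ with natural coefficients such that*

$$J\equiv r\pmod{q+1},\qquad J\ge q+1$$

*at all natural arguments, and the following relation in $(a,w)$ is testable:*

$$\exists q,r,v\ \big[Q(a,q,r,v)=0\ \wedge\ w=J(a,q,r,v)\big]. \tag{5}$$

*Proof.* Let $u=(v,q,r,u_n)$, and let $d\ge3$ bound the degree of $Q$. Lemma 2 supplies $\ell_i$, $N$ and $D$ from $n$ and $d$. Add a new parameter $b$ to $a$, and consider the system

$$u_i\ge0\ \ (i\le n),\qquad Q(a,q,r,v)=0,\qquad u_n=4r+2,$$

$$c=D(q+1)\Big(1+b+|a|+\sum_iu_i\Big)^2.$$

Writing each equation as two inequalities puts it in the form (1). Obtain $C$ and $M$ from Lemma 2, and then fix $b=M$.

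The last two equations make $u_n$ and $c$ polynomials in $a,q,r,v$. With these values, (2) reads $w=J$, where

$$J=r+\tfrac14\Big(c^N+\sum_{i<n}u_ic^{N-\ell_i}\Big).$$

Since $4\mid D$, this polynomial has natural coefficients, and $J-r$ is always a positive multiple of $q+1$.

By Lemma 2(i), $C$ implies (5). Conversely, every natural solution of $Q=0$ yields $u_i^2\le c$ and

$$c\ge(1+b+|a|)^2\ge M(1+b+|a|).$$

So (5) implies $C$ by Lemma 2(ii). ∎

**Proof of Theorem 1.** (a) Suppose that $\psi$ is quantifier-free and that all its variables except $z$ have been given values. Its truth value depends on the signs of finitely many polynomials in $z$, and these signs are constant beyond a computable bound. So $\exists z\,\psi$ and $\forall z\,\psi$ are uniformly decidable. Boolean connectives require no stronger oracle, and each further nested quantifier requires at most one jump.

(b) *The case $k=1$.* By Fact B, take a polynomial $Q(e,\sigma,q,r,v)$ that has exactly one zero $v$ when $\langle\sigma,q,r\rangle\in W_e$, and none otherwise. Apply Lemma 3 with $a=(e,\sigma)$, and call the relation (5) $C(e,\sigma,w)$.

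Let $\kappa(e,\sigma,q,r)$ be the value of $J$ at that unique zero. Then $\kappa$ is partial computable, it converges exactly when $\langle\sigma,q,r\rangle\in W_e$, and

$$C(e,\sigma,w)\iff w=\kappa(e,\sigma,q,r)\text{ for some }q,r. \tag{6}$$

By Lemma 1, there is a polynomial $U_1$ such that $\forall z\,[U_1(e,x,y,z)>0]$ is equivalent to

$$C(e,0,x)\ \wedge\ C(e,1,y)\ \wedge\ x\nmid y+1\ \wedge\ y\nmid x+1. \tag{7}$$

Let a program for $R$ be given. For $l<n$, put $\varepsilon_{ln}=-1$ if $\{l,n\}=\{2i,2j+1\}$ for some $i,j$ such that $R(i,j)$ fails. Otherwise put $\varepsilon_{ln}=1$.

For any $e$, consider the following enumeration procedure. At step $n$ it has already found pairwise coprime positive integers $w_0,\dots,w_{n-1}$.

1. Put $\sigma_n=n\bmod2$ and $q_n=4w_0\cdots w_{n-1}-1$, so that $q_0=3$.
2. By the Chinese remainder theorem, find the least $r_n\in\mathbb N$ with $r_n\equiv\varepsilon_{ln}\pmod{w_l}$ for all $l<n$.
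3. Enumerate $\langle\sigma_n,q_n,r_n\rangle$.
4. Wait for $\kappa(e,\sigma_n,q_n,r_n)$ to converge, and call its value $w_n$.

If the wait ends, Lemma 3 gives

$$w_n\equiv\varepsilon_{ln}\pmod{w_l}\quad(l<n),\qquad w_n\ge4w_0\cdots w_{n-1}. \tag{8}$$

In particular $w_n$ is coprime to its predecessors, so the procedure can continue.

By the recursion theorem with parameters, we can compute from the program for $R$ an $e$ for which the set enumerated is $W_e$ itself. For this $e$ every wait ends, because the triple in question has just been enumerated. So $(w_n)$ is an infinite, computable, strictly increasing sequence, and $W_e$ consists exactly of the triples $\langle\sigma_n,q_n,r_n\rangle$.

Put $f(i)=w_{2i}$ and $g(j)=w_{2j+1}$. By (6), the first two conjuncts of (7) say exactly that $x=f(i)$ and $y=g(j)$ for some $i,j$. For such a pair, write $\{2i,2j+1\}=\{l,n\}$ with $l<n$. By (8), $0<w_l+1<w_n$, so $w_n\nmid w_l+1$. Since $w_l\ge4$, (8) also shows that $w_l\mid w_n+1$ exactly when $\varepsilon_{ln}=-1$. The last two conjuncts therefore hold exactly when $R(i,j)$ does. So (7) defines a copy of $R$.

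*The case $k\ge2$.* Take a universal $\Pi_{k-1}$ relation in $(e,x,y)$, written as $k-1$ alternating quantifiers, beginning with $\forall$, over a computable matrix. Its innermost quantifier and its matrix together define a c.e. or co-c.e. relation in the other variables.

Apply Lemma 3 to a polynomial from Fact A, with $q$ and $r$ as dummy variables. A c.e. relation then takes the form $\exists w\,\forall z\,[F>0]$, where $F$ never vanishes, and its complement takes the form $\forall w\,\exists z\,[-F>0]$. Substituting the appropriate one gives a polynomial $U_k$ such that $\varphi^{U_k}_e$ defines the $e$-th $\Pi_{k-1}$ relation.

It remains to find a $\Pi_{k-1}$ copy of $R$, which a standard settling-time argument does. Put $Z=\emptyset^{(k-2)}$. The limit lemma gives a total $Z$-computable function $\rho(i,j,s)$ whose limit in $s$ is the truth value of $R(i,j)$. Let $s(n)$ be the least stage from which the table $(\rho(i,j,s))_{i,j\le n}$ never changes.

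The function $s(n)$ is nondecreasing and $Z'$-computable. Its graph is $\Pi_1$ in $Z$: we have $s=s(n)$ exactly when the table is constant from stage $s$ on, and either $s=0$ or the table differs at stage $s-1$. Using Cantor's pairing function, put $f(n)=g(n)=\langle n,s(n)\rangle$. The resulting copy of $R$ consists of the pairs $(\langle i,s\rangle,\langle j,s'\rangle)$ with

$$s=s(i),\qquad s'=s(j),\qquad \rho(i,j,\max(s,s'))=1.$$

This condition is $\Pi_1$ in $Z$, and hence $\Pi_{k-1}$. Every step is uniform in the program for $R$. ∎

From now on, $E_j$ denotes the finite set with canonical index $j$.

**Proof of Theorem 2.** (a) A quantifier-free formula defines the restriction to $\mathbb N$ of a semialgebraic family. Such families have finite VC dimension (van den Dries, 1998, Chapter 5).

(b) A formula is NIP exactly when, for some $d$, there are no numbers $x_1,\dots,x_d$ and $(y_I)_{I\subseteq\{1,\dots,d\}}$ with $\varphi(x_i;y_I)\Leftrightarrow i\in I$ for all $i$ and $I$. By Theorem 1(a), this condition is $\Sigma_2$ in $\emptyset^{(k-1)}$, and hence $\Sigma_{k+1}$.

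For hardness I follow Zhao in reducing from the index set of finite sets. With $Z=\emptyset^{(k-1)}$, the set $\mathrm{Fin}^Z=\{e:W_e^Z\text{ is finite}\}$ is $\Sigma_{k+1}$-complete (Soare, 1987, Theorem IV.3.2, relativized).

Let $k\ge2$. Define $R_e(i,\langle j,s\rangle)$ to hold when $i\in E_j\cap W^Z_{e,s}$. This relation is $Z$-computable uniformly in $e$, and its hypotheses are the finite subsets of $W^Z_e$. Its VC dimension is therefore finite exactly when $e\in\mathrm{Fin}^Z$. By Theorem 1(b), we may take $V_k=U_k$.

The same argument works for $k=1$, but the following one avoids Fact B. By Fact A, let $Q(e,p,v)$ represent the relation $p\in W_e$. Apply Lemma 2 with $a=(e,x)$ and $u=(v,p,u_n)$ to the system

$$v_i\ge0\ \text{ for all }i,\qquad Q(e,p,v)=0,\qquad p\ge x.$$

By Lemma 1, there is a polynomial $V_1$ such that $\varphi^{V_1}_e(x;y)$ is equivalent to $C(e,x,y)\wedge x\nmid y+1$.

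Suppose $W_e$ is finite. By Lemma 2(i), the formula can hold only if $x$ is at most some member of $W_e$. All hypotheses lie in one finite set, so the formula is NIP.

Suppose $W_e$ is infinite. Let $X$ be a nonempty finite set of primes, and let $I\subseteq X$. Choose $p\in W_e$ with $p\ge\max X$, and a zero $v$ of $Q(e,p,\cdot)$. Choose $r\in\mathbb N$ congruent to 0 modulo the primes in $I$ and to $-1$ modulo those in $X\setminus I$. Put $u_n=4r+2$, let $c$ be a sufficiently large multiple of $D\prod X$, and define $y=w$ by (2).

Lemma 2(ii) gives $C(e,x,y)$ for every $x\in X$. Also $y\equiv r\pmod{\prod X}$. So the hypothesis with parameter $y$ meets $X$ exactly in $I$. Every finite set of primes is shattered, and the formula is not NIP.

(c) The condition in the first sentence of (b) can be written as an arithmetical sentence, computably in $\varphi$. Conversely, $x\mid y$ shatters every finite set of primes, so a sentence $\theta$ is true exactly when $\neg\theta\wedge x\mid y$ is NIP. ∎

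**Proof of Corollary 3.** (a) Both sets are $\Pi^1_1$, since it is an arithmetical condition that a given assignment of points is a tree of the required kind.

Take uniformly computable trees $T_p\subseteq\mathbb N^{<\omega}$ such that $\{p:T_p\text{ has no infinite path}\}$ is $\Pi^1_1$-complete (Rogers, 1967, Chapter 16). Code nodes by numbers. Let $R_p(i,j)$ hold when $i\in E_j$ and $E_j$ is a set of pairwise comparable nodes of $T_p$. Theorem 1 gives $e$, computably from $p$, such that $\mathcal H_e$ consists of the $f$-images of the finite chains of $T_p$.

If $T_p$ has an infinite path, then every finite subset of the image of that path is a hypothesis. Using fresh points of this image at each depth produces both an infinite VCL tree and an infinite Littlestone tree.

Conversely, an infinite VCL tree yields an infinite Littlestone tree: at each node, keep the first point and two children that disagree on it. In an infinite Littlestone tree, consider the branch on which every label is 1. Its points are distinct, because each can be labeled 0 while all earlier ones are labeled 1. Any two of them lie in a common hypothesis. They are therefore the image of an infinite chain, and $T_p$ has an infinite path. So $p\mapsto e$ is a reduction to both sets.

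(b) Let $h_s$ be the set of $i<s$ such that program $i$ halts on input $i$ within $s$ steps. The class $\{h_s:s\in\mathbb N\}$ is a computable chain containing $\emptyset$, and it has VC dimension 1. It was proposed by Agarwal et al. (2021), and Sterkenburg (2022, Section 3.2) proves that it has no computable agnostic PAC learner, proper or improper.

Let $\mathcal H_e$ be its copy under a computable $f$, and suppose $\mathcal H_e$ had such a learner. Given a sample for the original class, apply $f$ to its points, run the learner, and compose the output with $f$. The error of $h\circ f$ under a distribution equals the error of $h$ under the image of that distribution. This procedure would thus learn the original class, a contradiction. ∎
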